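# A Chernoff–Savage Theorem for Distance Covariance Screening of Weak Signals in Additive Noise, and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free screening methods are often made robust by replacing observations with rank scores. For linear statistics, Chernoff and Savage showed that normal scores cost no efficiency. We settle the corresponding question for kernel indices when the response is transformed, the kernel is fixed, and a weak signal is observed in additive noise with finite Fisher information. Efficiency is measured by the exact asymptotic sample size for sure screening, which we derive for i.i.d. inactive predictors and a light-tailed predictor embedding. For distance covariance with exponent $1\le\alpha\le2$, one choice of scores never needs more observations than the raw response, and needs strictly fewer unless the noise follows the score law up to location and scale. These scores are logistic for ordinary distance covariance. Conversely, among continuous translation-invariant kernels with a monotone induced distance, no other kernel or score law has this property. For bounded kernels, and for exponents below one, every score law has worst-case relative efficiency zero. For ordinary distance covariance, normal scores can lose efficiency but always retain at least 94%.

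**Keywords:** Asymptotic Relative Efficiency; Distance Covariance; Henze–Zirkler Test; Nonparanormal Transformation; Sure Independence Screening

## 1 Introduction

Sure independence screening (Fan and Lv, 2008) ranks a very large number of predictors by their marginal association with the response and keeps the leading ones. To avoid specifying a model, Li et al. (2012) measured association by distance correlation (Székely et al., 2007). Distance correlation is sensitive to extreme observations, so several later methods first replace the data by functions of their ranks. Zhong et al. (2016) used uniform scores for the response. Xue and Liang (2017) combined normal scores, that is, the nonparanormal transformation, with the Gaussian kernel of the Henze–Zirkler test. Cheng et al. (2026) combined normal scores with a transport distance.

The simulations of Xue and Liang show large gains over distance correlation screening for heavy-tailed data. A user does not know the distribution, however, and needs to know whether a transformation can do harm and which one to choose. Sure screening theorems with unspecified constants cannot answer this.

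For linear statistics the answer is classical. Under location alternatives, the normal scores test is at least as efficient as the $t$-test for every noise law, with equality only for normal noise (Chernoff and Savage, 1958). Mikulski (1963) examined the special role of the normal law in this result. Multivariate versions were obtained by Hallin and Paindaveine (2008), Deb et al. (2021) and Shi et al. (2021). These compare rank tests with Hotelling's or Wilks' test, which detect only certain kinds of alternatives. For omnibus independence statistics, Shi et al. (2022) established nontrivial local power of rank versions, and Nikitin (1995), Genest et al. (2007) and Baringhaus and Grübel (2026) computed efficiencies for particular alternatives. We know of no published result showing that a rank version of distance covariance dominates the original over all noise laws.

In this article, we prove such a result and determine the kernels for which it holds. We consider weak signals in additive noise with finite Fisher information, and compare screening based on the raw response with screening based on its rank scores. Under the design conditions of Section 2.2, each method has a sharp sample size threshold (Theorem 1). The main results compare these thresholds.

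- For the kernel $|y-y'|^\alpha$ with $1\le\alpha\le2$, let $G_\alpha$ be the law of largest entropy for a given value of $E|Z-Z'|^\alpha$, where $Z,Z'$ are independent copies. Scores from $G_\alpha$ never raise the threshold. They lower it strictly unless the noise is a location-scale copy of $G_\alpha$ (Theorem 2). The law $G_1$ is logistic, and $\alpha=2$ gives the Chernoff–Savage inequality.
- Among fixed continuous translation-invariant kernels with a monotone induced distance, these are the only kernels and scores with this property. For bounded kernels and for $\alpha<1$, no scores guarantee even a positive relative efficiency (Theorem 3).

The fact that the Anderson–Darling weight is locally optimal for logistic noise is known (see Nikitin, 1995). The new content is the inequality over all noise laws and its converse. At $\alpha=2$ our argument is a variant of that of Gastwirth and Wolff (1968). For $1<\alpha<2$ it applies Jensen's inequality to the mean slope of a monotone map, a device used for aggregation equations by Blanchet et al. (2008) and Calvez and Carrillo (2012).

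Section 2 describes the methods and states the theory. Section 3 treats ordinary distance covariance and the Gaussian kernel in more detail. Section 4 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 Feature Screening with Rank Scores

### 2.1 Raw and Transformed Kernel Screening

Let $Y$ be a continuous response and $X_1,\dots,X_p$ the predictors, with $n$ independent observations $(y_i,x_{1i},\dots,x_{pi})$.

By a *kernel* we mean a continuous function $\rho\not\equiv0$ on $\mathbb R$ that is nondecreasing on $[0,\infty)$ and satisfies

$$\|B(y)-B(z)\|^2=2\rho(y-z)$$

for some map $B$ into a separable Hilbert space with $B(0)=0$. Then

$$\langle B(y),B(z)\rangle=\rho(y)+\rho(z)-\rho(y-z).\tag{1}$$

The function $\sqrt\rho$ is even and subadditive. Hence $\rho(y)>0$ for $y\ne0$, $\rho(jy)\le j^2\rho(y)$ for integers $j$, and $\rho(y)\le C(1+y^2)$. Examples are $|y|^\alpha$ with $0<\alpha\le2$ and the Gaussian kernel $1-e^{-\beta^2y^2/2}$.

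A *score law* $G$ is a nondegenerate distribution with a finite fourth moment and a quantile function $G^{-1}$ that is continuous on $(0,1)$. Two laws have the same *type* if they differ only in location and scale. For the predictors we fix a measurable map $A$ into a separable Hilbert space.

The two methods consist of the following steps.

1. Put $y_i^*=y_i$ for the *raw* method, or $y_i^*=G^{-1}\{\operatorname{rank}(y_i)/(n+1)\}$ for the *transformed* method. Let $b_i=B(y_i^*)-n^{-1}\sum_jB(y_j^*)$.
2. For each predictor, compute
$$\hat\omega_k=\Big\|\frac1n\sum_{i=1}^nA(x_{ki})\otimes b_i\Big\|^2=\frac1{n^2}\sum_{i,j}\langle A(x_{ki}),A(x_{kj})\rangle\langle b_i,b_j\rangle .$$
3. Let $\hat D$ contain the $\nu$ predictors with the largest indices.

The index is the Hilbert–Schmidt criterion of Gretton et al. (2005). If both $A$ and $B$ come from $\rho(y)=|y|$, it is the squared sample distance covariance. With Gaussian kernels on normal scores, it is an empirically centered version of the index of Xue and Liang (2017).

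### 2.2 Theoretical properties

Let $F$ have an absolutely continuous density $f$ with finite Fisher information $I(F)$. Define

$$\varphi_F(u)=-\frac{f'}{f}\{F^{-1}(u)\},\qquad a_F(u)=-\int_0^u\varphi_F .$$

Then $\int_0^1\varphi_F=0$, $\|\varphi_F\|^2=I(F)$ and $f=a_F\circ F$. Let $\mathcal F$ be the class of such laws with $\int\rho\,dF<\infty$.

For a law $H$ with $\int\rho\,dH<\infty$ and mean-zero functions $h_1,h_2\in L^2(0,1)$, put

$$q_H(h_1,h_2)=\Big\langle\int_0^1h_1\,B(H^{-1}),\ \int_0^1h_2\,B(H^{-1})\Big\rangle .$$

Write $q_H(h)=q_H(h,h)$ and $\lambda(H)=\sup_hq_H(h)/\|h\|^2$. Thus $\lambda(H)$ is the largest eigenvalue of the covariance operator of $B(Z)$ for $Z\sim H$. The trace of that operator is $E\rho(Z-Z')$.

The *efficacies* of the raw and transformed methods are

$$e(F)=\frac{q_F(\varphi_F)}{\lambda(F)},\qquad e_G(F)=\frac{q_G(\varphi_F)}{\lambda(G)}.\tag{2}$$

Both are at most $I(F)$. They have the usual form of the local Bahadur slope of a quadratic statistic (Gregory, 1980; Nikitin, 1995). We first show that they determine the sample size for sure screening, under the following conditions.

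**(C1)** $Y=\theta M(X_D)+\varepsilon$. The finite set $D$, the function $M$ and the law of $X_D$ are fixed, with $EM^4<\infty$. The noise $\varepsilon$ is independent of the predictors and has a fixed law $F$ with $I(F)<\infty$. For the raw method, $F\in\mathcal F$.

**(C2)** The predictors outside $D$ are i.i.d. from a fixed law and independent of $X_D$. For them, the covariance operator of $A(X_k)$ has largest eigenvalue $\lambda_A>0$. Also $E\exp\{K\|A(X_k)\|^2\}<\infty$ for all $k$ and $K$, and

$$\tau=\min_{k\in D}\|\operatorname{Cov}\{A(X_k),M\}\|^2/\lambda_A>0 .$$

**(C3)** As $n\to\infty$, we have $\theta\downarrow0$, $\nu\ge|D|$, $p/\nu\to\infty$, and $n\theta^2/\log(p/\nu)\to t\in(0,\infty)$.

The tail condition in (C2) holds for bounded $A$, and for distance covariance with sub-Gaussian predictors. Condition (C3) accommodates any rate with $\log(p/\nu)=o(n)$.

**Lemma 1.** *Assume (C1)–(C3). Let $H=F$ for the raw method and $H=G$ for the transformed method. The following limits hold in probability.*

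*(a) For $k\in D$, $\hat\omega_k/\theta^2\to\|\operatorname{Cov}\{A(X_k),M\}\|^2q_H(\varphi_F)$.*

*(b) For $k\notin D$ and $z>0$, the probability $\pi_n(z)=P(\hat\omega_k>z\theta^2\mid y_1,\dots,y_n)$ satisfies*

$$\frac{\log\pi_n(z)}{n\theta^2}\to-\frac{z}{2\lambda_A\lambda(H)} .$$

**Theorem 1.** *Assume (C1)–(C3), and let $e_*$ be the efficacy of the method used. Then $P(D\subseteq\hat D)\to1$ if $t\tau e_*>2$, and $P(D\subseteq\hat D)\to0$ if $t\tau e_*<2$.*

*Proof.* By Lemma 1(a), $\min_{k\in D}\hat\omega_k/\theta^2\to z_0=\tau\lambda_Aq_H(\varphi_F)$. Given the responses, the number $N(z)$ of inactive indices above $z\theta^2$ is binomial with parameters $p-|D|$ and $\pi_n(z)$. By Lemma 1(b),

$$\frac{\log\{p\pi_n(z)/\nu\}}{\log(p/\nu)}\to1-\frac{tz}{2\lambda_A\lambda(H)} .$$

At $z=z_0$ the right side equals $1-t\tau e_*/2$.

If this value is negative, take $z$ slightly below $z_0$. Markov's inequality and $\nu-|D|+1\ge\nu/|D|$ give $P\{N(z)\le\nu-|D|\}\to1$. If it is positive, take $z$ slightly above $z_0$. Chebyshev's inequality gives $P\{N(z)>\nu\}\to1$. ∎

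The critical sample size is therefore $2\log(p/\nu)/(\theta^2\tau e_*)$. The raw method needs $e_G(F)/e(F)$ times as many observations as the transformed method, whatever $M$ and $A$ are.

We call $(\rho,G)$ a *Chernoff–Savage pair* if $e_G(F)\ge e(F)$ for all $F\in\mathcal F$, with equality only when $F$ has the type of $G$. To find candidates for $G$, we look for noise laws at which the raw method is fully efficient.

**Lemma 2.** *Suppose $\liminf_{y\to\infty}\rho(y)/y>0$, and let $c>0$. The functional*

$$\mathcal J_c(f)=\int f\log f+\frac c2\iint\rho(y-z)f(y)f(z)\,dy\,dz$$

*has a minimizer $g$ among densities with $\int\rho f<\infty$. It satisfies $g\propto\exp(-c\,\rho*g)$, is continuously differentiable, and decays exponentially. Its law $G^{(c)}$ belongs to $\mathcal F$, and with $J_c=\varphi_{G^{(c)}}$,*

$$\lambda(G^{(c)})=1/c,\qquad q_{G^{(c)}}(J_c,h)=\langle J_c,h\rangle/c\quad\text{for all mean-zero }h.$$

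*In particular, $e(G^{(c)})=I(G^{(c)})$.*

For $\rho(y)=|y|^\alpha$ with $1\le\alpha\le2$, write $G_\alpha=G^{(1)}$ and $J=J_1$. By construction, $G_\alpha$ maximizes entropy for its value of $E|Z-Z'|^\alpha$.

For $\alpha=2$, the function $\rho*g$ is quadratic, so $G_2$ is normal. For $\alpha=1$, we get $-g'/g=2G_1-1$ and hence $g=G_1(1-G_1)$. So $G_1$ is logistic and $J(u)=2u-1$. In this case we may take $B(y)=\sqrt2\{1_{(-\infty,y)}-1_{(-\infty,0)}\}\in L^2(\mathbb R)$, which gives

$$q_H(h)=2\int_0^1\Big(\int_0^uh\Big)^2dH^{-1}(u)\qquad(\alpha=1).\tag{3}$$

The next inequality is the central step.

**Lemma 3.** *Let $\rho(y)=|y|^\alpha$ with $1\le\alpha\le2$, and let $F\in\mathcal F$. Put*

$$T_0=\|J\|^2,\qquad T_1=\langle J,\varphi_F\rangle,\qquad T_2=q_F(J,\varphi_F),\qquad T_3=q_F(\varphi_F).$$

*These numbers are positive and $T_1T_2\ge T_0T_3$. If $\alpha>1$, equality implies that $F$ has the type of $G_\alpha$.*

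**Theorem 2.** *Let $\rho(y)=|y|^\alpha$ with $1\le\alpha\le2$. For every $F\in\mathcal F$,*

$$e(F)\ \le\ \frac{\langle J,\varphi_F\rangle^2}{\|J\|^2}\ \le\ e_{G_\alpha}(F).\tag{4}$$

*Moreover, $e(F)=e_{G_\alpha}(F)$ if and only if $F$ has the type of $G_\alpha$.*

*Proof.* The Cauchy–Schwarz inequality for $q_F$ gives $T_2^2\le q_F(J)T_3\le\lambda(F)T_0T_3$. Together with Lemma 3, this yields

$$e(F)=\frac{T_3}{\lambda(F)}\le\frac{T_0T_3^2}{T_2^2}\le\frac{T_1^2}{T_0}.$$

By Lemma 2 and the Cauchy–Schwarz inequality for $q_{G_\alpha}$,

$$T_1^2=q_{G_\alpha}(J,\varphi_F)^2\le q_{G_\alpha}(J)\,q_{G_\alpha}(\varphi_F)=T_0\,e_{G_\alpha}(F).$$

This proves (4).

If $F$ has the type of $G_\alpha$, then $q_F$ is a multiple of $q_{G_\alpha}$, so the efficacies agree. The converse for $\alpha>1$ follows from Lemma 3. For $\alpha=1$, formula (3) turns the second inequality of (4) into

$$12\Big(\int_0^1a_F\Big)^2\le2\int_0^1\frac{a_F(u)^2}{u(1-u)}\,du .$$

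This is the Cauchy–Schwarz inequality, with equality only if $a_F(u)$ is proportional to $u(1-u)$. Then $f$ is proportional to $F(1-F)$, so $F$ is logistic. ∎

The next theorem shows that there are no other Chernoff–Savage pairs.

**Theorem 3.** *Let $\rho$ be a kernel and $G$ a score law, as defined in Section 2.1.*

*(a) Suppose that*

$$\inf_{0<x<y}\frac{\rho(y)/y}{\rho(x)/x}=0,\tag{5}$$

*as holds for every bounded kernel and for $|y|^\alpha$ with $\alpha<1$. Then $e_G(F)/e(F)$ takes arbitrarily small values over $F\in\mathcal F$.*

*(b) The pair $(\rho,G)$ is a Chernoff–Savage pair if and only if $\rho$ is a multiple of $|y|^\alpha$ for some $1\le\alpha\le2$ and $G$ has the type of $G_\alpha$.*

*(c) If $\rho$ is convex, the inequality $e_G\ge e$ on $\mathcal F$ alone implies that $\rho$ is a multiple of $|y|^\alpha$ for some $1\le\alpha\le2$.*

The lemmas and Theorem 3 are proved in the Appendix.

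## 3 Examples

### 3.1 Ordinary Distance Covariance

For $\rho(y)=|y|$, Theorem 2 recommends replacing $y_i$ by

$$\log\frac{\operatorname{rank}(y_i)}{n+1-\operatorname{rank}(y_i)} .$$

By (3), this amounts to using the Anderson–Darling weight, which also appears in the screening index of Zhou and Zhu (2018). The middle term of (4) is $12(\int f^2)^2$, the efficacy of the Wilcoxon test. This gives bounds for the two transformations in common use.

**Corollary 1.** *Let $\rho(y)=|y|$. For every $F\in\mathcal F$,*

$$\frac{e_{\rm logistic}(F)}{e(F)}\ge1,\qquad\frac{e_{\rm normal}(F)}{e(F)}\ge\frac{2\sqrt2}3>0.94,\qquad\frac{e_{\rm uniform}(F)}{e(F)}\ge\frac{\pi^2}{12}>0.82 .$$

*All three ratios are unbounded over $\mathcal F$. If the score law $G$ is not logistic, then $e_G(F)<e(F)$ for logistic $F$.*

*Proof.* Put $m=\int_0^1a_F=\int f^2$. By (4), $e(F)\le12m^2\le e_{\rm logistic}(F)$.

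For uniform scores, (3) and Wirtinger's inequality give $\lambda=2/\pi^2$. Hence $e_{\rm uniform}(F)=\pi^2\int a_F^2\ge\pi^2m^2$.

For normal scores, comparing the Gaussian measure of a square with that of its inscribed disk gives $\{2\Phi(x)-1\}^2\ge1-e^{-x^2/2}$. Thus $\Phi(1-\Phi)\le\sqrt{2\pi}\,\phi/4$. By (3), $q_\Phi\le(\sqrt{2\pi}/4)\,q_{G_1}$, so $\lambda(\Phi)\le\sqrt{2\pi}/4$. Also, by the Cauchy–Schwarz inequality,

$$q_\Phi(\varphi_F)=2\int_0^1\frac{a_F^2}{\phi\circ\Phi^{-1}}\ge\frac{2m^2}{\int\phi^2}=4\sqrt\pi\,m^2 .$$

Hence $e_{\rm normal}(F)\ge8\sqrt2\,m^2$.

For $F=0.9N(0,1)+0.1N(\mu,1)$ with $\mu\to\infty$, the value $m$ has a positive limit and $q_F(\varphi_F)=2m$, while $\lambda(F)\to\infty$ by (3). So the three ratios diverge.

Finally, suppose $e_G(G_1)\ge e(G_1)=I(G_1)$. Then $J(u)=2u-1$ maximizes $q_G(h)/\|h\|^2$, so $q_G(J,h)=\lambda(G)\langle J,h\rangle$ for all mean-zero $h$. By (3), this says $u(1-u)\,dG^{-1}(u)=\lambda(G)\,du$. Hence $G$ is logistic. ∎

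Distance correlation screening divides $\hat\omega_k$ by a common response factor and by the Hilbert–Schmidt norm of the sample covariance of $A(X_k)$. Suppose that all predictors have the same law and $\log p=o(n)$. By (8) below and a union bound, these norms converge to one constant uniformly in $k$. Theorem 1, and hence the comparison above, then applies to that method as well.

### 3.2 The Gaussian Kernel

Theorem 3(a) covers the Gaussian kernel with any fixed bandwidth, but it lets the scale of the noise vary. Standardizing the variance does not restore domination.

**Proposition 1.** *Let $\rho(y)=1-e^{-\beta^2y^2/2}$ with $\beta>0$. For every score law $G$, there is an $F\in\mathcal F$ with unit variance and $e_G(F)<e(F)$.*

*Proof.* Let $F_s=(1-s^4)N(0,s^2)+s^4N(0,v_s)$, where $v_s\ge1$ makes the variance one, and let $s\to0$. For independent $Z,Z'\sim F_s$, integration by parts gives $q_{F_s}(\varphi_{F_s})=E\rho''(Z-Z')\to\beta^2$. Also $\lambda(F_s)\le E\rho(Z-Z')\le\beta^2s^2+2s^4$. Hence $\liminf s^2e(F_s)\ge1$.

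By convexity of Fisher information, $s\varphi_{F_s}$ is bounded in $L^2$. Since $sa_{F_s}\to\phi\circ\Phi^{-1}$ pointwise, $s\varphi_{F_s}$ converges weakly to $\Phi^{-1}$. The form $q_G$ is compact, so

$$s^2e_G(F_s)\to q_G(\Phi^{-1})/\lambda(G).$$

This limit is below one. Indeed, $B$ is bounded, so the leading eigenfunctions of $q_G$ are bounded, whereas $\Phi^{-1}$ is not. ∎

## 4 Discussion

Whether a rank transformation is free depends on the kernel that follows it. In the setting studied here, normal scores are matched to the quadratic kernel and logistic scores to the absolute distance. No scores are matched to the Gaussian kernel.

The transformed method needs no moment of the noise. It is also unchanged when only an unknown strictly increasing function of $Y$ is observed. Under (C1)–(C3), logistic scores therefore do at least as well as distance covariance computed by someone who knows the scale on which the noise is additive.

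The results have several limits.

- They concern the vanishing selection fraction $\nu/p$ of screening. We claim nothing for tests at a fixed level.
- The kernel and the predictor map are fixed. The procedure of Xue and Liang (2017), which lets the smoothing parameter grow and also ranks the predictors, is not covered as it stands.
- The condition $\tau>0$ excludes predictors with no marginal effect on the mean.
- The proof of Lemma 3 uses the order of the real line. We do not know whether Theorem 2 extends to vector responses with optimal transport ranks.

## Appendix A Proof of Lemma 1

Let $F_\theta$ and $f_\theta$ be the law and density of $Y$. The variables $U_i=F_\theta(y_i)$ are i.i.d. uniform. Put $\til B(u)=B\{H^{-1}(u)\}-\int B\,dH$. We first show that

$$\frac1n\sum_i\|b_i-\til B(U_i)\|^2\to0\quad\text{in mean}.\tag{6}$$

For both methods, $y_1^*-H^{-1}(U_1)\to0$ in probability. It therefore suffices that $\rho(y_1^*)$ be uniformly integrable. This follows from

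$$\rho(Y)\le2\rho(\varepsilon)+C(1+M^2),\qquad\frac1{n+1}\sum_{i=1}^n\Big|G^{-1}\Big(\frac i{n+1}\Big)\Big|^4\le\int y^4\,dG.\tag{7}$$

Since $\sum_ib_i=0$, we may center the predictor map. Write $A=A(X_k)-EA(X_k)$, with observed values $A_i$. Put $W=\sum_iA_i\otimes b_i$, so that $\hat\omega_k=\|W/n\|^2$.

**Part (a).** Let $m_\theta(u)=E(A_1\mid U_1=u)$. Given the responses, the $A_i$ are independent. Hence, by (7) and (C2),

$$E\Big\|\frac Wn-\frac1n\sum_im_\theta(U_i)\otimes b_i\Big\|^2\le\frac{E(\|A_1\|^2\|b_1\|^2)}n=O(1/n)=o(\theta^2).$$

Let $M'$ be an independent copy of $M$. Then

$$E(A\mid Y=y)f_\theta(y)=E[A\{f(y-\theta M)-f(y-\theta M')\}].$$

Factor the difference of densities as the difference of their square roots times the sum. By the Cauchy–Schwarz inequality, the squared norm of the right side is at most

$$4f_\theta(y)\,E\Big[\|A\|^2\Big\{\sqrt{f(y-\theta M)}-\sqrt{f(y-\theta M')}\Big\}^2\Big].$$

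Since $\|(\sqrt f)'\|_2^2=I(F)/4$, dividing by $f_\theta$ and integrating gives

$$\int_0^1\|m_\theta/\theta\|^2\le I(F)\,E\{\|A\|^2(M-M')^2\}<\infty .$$

Next fix $u\in(0,1)$ and let $y_\theta=F_\theta^{-1}(u)$. The density $f$ is bounded and uniformly continuous, and $f(y_\theta)=a_F\{F(y_\theta)\}\to a_F(u)$. Therefore

$$\frac1\theta\int_0^um_\theta=\frac1\theta E[A\{F(y_\theta-\theta M)-F(y_\theta)\}]\to E(AM)\int_0^u\varphi_F .$$

Approximate $\til B$ in $L^2$ by a step function $B_0$. By the last two displays and Chebyshev's inequality,

$$\frac1{n\theta}\sum_im_\theta(U_i)\otimes B_0(U_i)\to E(AM)\otimes\int_0^1\varphi_FB_0$$

in probability. By (6) and the Cauchy–Schwarz inequality, replacing $B_0(U_i)$ with $b_i$ changes the left side by at most $C\|\til B-B_0\|_{L^2}+o(1)$ in mean. Letting $B_0\to\til B$ gives $W/(n\theta)\to E(AM)\otimes\int\varphi_F\til B$. This proves (a).

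**Part (b).** By (6), the empirical law of the $b_i$ converges in probability to the law of $\til B(U_1)$ in the quadratic Wasserstein metric. By conditioning and passing to subsequences, we may treat the $b_i$ as a deterministic array with this convergence. The $A_i$ are then i.i.d.

Let $C_A$ and $C_B$ be the covariance operators of $A$ and $\til B(U_1)$. The function $\Lambda(v)=\log Ee^{\langle v,A\rangle}$ satisfies $0\le\Lambda(v)\le C\|v\|^2$, and equals $\frac12\langle v,C_Av\rangle+O(\|v\|^3)$ near zero. View a tensor $h$ as an operator acting on the $b_i$. Uniform integrability of the $\|b_i\|^2$ gives

$$\frac{\log Ee^{\theta\langle h,W\rangle}}{n\theta^2}=\frac1{n\theta^2}\sum_i\Lambda(\theta hb_i)\to\frac12\langle h,(C_A\otimes C_B)h\rangle .$$

Let $\Pi_A$ and $\Pi_B$ project onto finitely many leading eigenvectors of $C_A$ and $C_B$, and put $\Pi=\Pi_A\otimes\Pi_B$. The limit above is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\Pi W/(n\theta)$ satisfies a large deviation principle with speed $n\theta^2$ and the Legendre transform of that limit as rate function. Thus, for $w>0$,

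$$\frac{\log P(\|\Pi W\|>n\theta w)}{n\theta^2}\to-\frac{w^2}{2\lambda_A\lambda(H)} .$$

This gives the lower bound in (b).

For the upper bound we use an inequality of Pinelis and Sakhanenko (1986). Independent centered vectors $\xi_i$ in a separable Hilbert space satisfy

$$E\cosh\Big(s\Big\|\sum_i\xi_i\Big\|\Big)\le\prod_iE\big(e^{s\|\xi_i\|}-s\|\xi_i\|\big),\qquad s>0.\tag{8}$$

If $\|\xi_i\|$ has sub-Gaussian norm $\sigma_i$, it follows that $P(\|\sum\xi_i\|>x)\le2\exp(-c_0x^2/\sum\sigma_i^2)$ for an absolute constant $c_0>0$.

Take $\xi_i=(I-\Pi)(A_i\otimes b_i)$, so that

$$\|\xi_i\|\le\|(I-\Pi_A)A_i\|\,\|b_i\|+\|A_i\|\,\|(I-\Pi_B)b_i\| .$$

By (C2) and dominated convergence, the sub-Gaussian norm of $\|(I-\Pi_A)A\|$ tends to zero as $\Pi_A$ increases. So $\limsup n^{-1}\sum\sigma_i^2$ can be made arbitrarily small. For any $\delta,K>0$, we can therefore choose $\Pi$ so that

$$P\{\|(I-\Pi)W\|>\delta n\theta\}\le2e^{-Kn\theta^2}$$

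for large $n$. Take $w=\sqrt z-\delta$ and $K$ large, and then let $\delta\to0$. This proves (b). ∎

## Appendix B Proof of Lemma 2

The functional is translation invariant, so we may restrict it to densities with median zero. If $Z,Z'$ are independent with such a density, monotonicity of $\rho$ gives $E\rho(Z-Z')\ge\frac12E\rho(Z)$. Let $f_0\propto e^{-\sqrt{|y|}}$, and let $\mathrm{KL}$ denote relative entropy. Then

$$\int f\log f=\mathrm{KL}(f,f_0)-E\sqrt{|Z|}+\text{const}.$$

Since $\rho$ grows at least linearly, $\mathcal J_c$ is bounded below, and both $E\rho(Z)$ and $\mathrm{KL}(f,f_0)$ are bounded along a minimizing sequence. Along a weakly convergent subsequence, $E\sqrt{|Z|}$ converges and the other two terms of $\mathcal J_c$ are lower semicontinuous. The limit is a minimizing density $g$.

Put $V=c\,\rho*g$. This function is continuous and grows at least linearly and at most quadratically. Let $g_*\propto e^{-V}$. Expanding the double integral with (1) gives

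$$\mathcal J_c(f)-\mathcal J_c(g)=\mathrm{KL}(f,g_*)-\mathrm{KL}(g,g_*)-\frac c2\Big\|\int B\,(f-g)\Big\|^2 .$$

The left side is nonnegative, so taking $f=g_*$ shows that $g=g_*$.

Next take $f=g\{1+\delta\,h\circ G^{(c)}\}$ with $h$ bounded and of mean zero, and let $\delta\to0$. This gives $c\,q_{G^{(c)}}(h)\le\|h\|^2$. Hence $\lambda(G^{(c)})\le1/c$.

The derivative of $\rho$ is a signed measure with total variation $2\rho(y)$ on $[-y,y]$, and $g$ is continuous with exponential decay. So $V$ has a continuous derivative of polynomial growth. It follows that $I(G^{(c)})<\infty$ and $J_c\circ G^{(c)}=V'$. By (1),

$$\Big\langle B(y),-\int Bg'\Big\rangle=(\rho*g')(y)+\text{const}=V'(y)/c+\text{const}.$$

Integrating against $(h\circ G^{(c)})\,g$ gives $q_{G^{(c)}}(J_c,h)=\langle J_c,h\rangle/c$. Taking $h=J_c$ shows that $\lambda(G^{(c)})=1/c$. ∎

## Appendix C Proof of Lemma 3

Write $G=G_\alpha$, with density $g$, and let $V=\rho*g$. Then $g'=-V'g$ and $J\circ G=V'$. Also $V''=\rho''*g>0$, where $\rho''=2\delta_0$ when $\alpha=1$.

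**Step 1: integral formulas.** By (1) and integration by parts,

$$\Big\langle B(y),-\int Bf'\Big\rangle=(\rho'*f)(y)+\text{const}.$$

Integrate this against $(J\circ F)f$ to obtain $T_2$. Integrate it against $-f'$, and by parts once more, to obtain $T_3$. There are no boundary terms, because each differentiated product and its derivative are integrable. This follows from $\int\|B\|\,|f'|\le\{2I(F)\int\rho\,dF\}^{1/2}$ and the boundedness of $\rho''*f$.

Let $Q=F^{-1}\circ G$. Since $\rho'$ is odd, the results are

$$T_2=\iint_{x<z}\{V'(z)-V'(x)\}\,\rho'\{Q(z)-Q(x)\}\,g(x)g(z)\,dx\,dz,\qquad T_3=\int(\rho''*f)\,f .$$

Define $s(w)=a_F\{G(w)\}/g(w)\ge0$. Then

$$T_1=-\int_0^1Ja_F'=\int V''(w)g(w)s(w)\,dw .$$

Here the boundary term at zero vanishes because $a_F(u)=O(\sqrt u)$, while the monotone square-integrable function $J$ is $o(u^{-1/2})$. The same argument applies at one. All three quantities are positive.

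If $\alpha=1$, then $\rho'*f=2F-1$, so $T_2=T_0=1/3$ and $T_1=T_3=2\int f^2$. The lemma holds with equality. From now on let $\alpha>1$.

**Step 2: mean slopes.** On $\{x<z\}$ define the measures

$$d\mu_1=T_0^{-1}\{V'(z)-V'(x)\}\rho'(z-x)g(x)g(z)\,dx\,dz,\qquad d\mu_2=2T_0^{-1}\rho''(z-x)g(x)g(z)\,dx\,dz .$$

Both have positive densities. They are probability measures, since $T_2=T_3=T_0$ when $F=G$, by Lemma 2. Put

$$r(x,z)=\frac{Q(z)-Q(x)}{z-x},\qquad\bar s(x,z)=\frac1{z-x}\int_x^zs(w)\,dw,\qquad S_j=\int\bar s\,d\mu_j .$$

The integral $\int_{G(x)}^{G(z)}du/a_F(u)$ is the Lebesgue measure of the part of $(Q(x),Q(z))$ on which $f>0$. Therefore

$$Q(z)-Q(x)\ge\int_x^z\frac{dw}{s(w)}\ge\frac{z-x}{\bar s(x,z)},$$

that is, $r\ge1/\bar s$. By homogeneity of $\rho$ and Jensen's inequality,

$$\frac{T_2}{T_0}=\int r^{\alpha-1}d\mu_1\ge\int\bar s^{\,1-\alpha}d\mu_1\ge S_1^{1-\alpha},\qquad\frac{T_3}{T_0}=\int r^{\alpha-2}d\mu_2\le S_2^{2-\alpha}.\tag{9}$$

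When $\alpha=2$, we have $T_3=T_0$ and all terms involving $S_2$ are omitted.

**Step 3: an identity.** We claim that

$$\frac{T_1}{T_0}=(\alpha-1)S_1+(2-\alpha)S_2.\tag{10}$$

For $y>0$, the power kernel satisfies $(\alpha-1)\rho'(y)/y=\rho''(y)$ and $(2-\alpha)\rho''(y)/y=-\rho'''(y)$. By Tonelli's theorem, the right side of (10) is $T_0^{-1}\int s(w)K(w)\,dw$, where

$$K(w)=\iint_{x<w<z}\big[\{V'(z)-V'(x)\}\rho''(z-x)-2\rho'''(z-x)\big]g(x)g(z)\,dx\,dz .$$

The integrand equals

$$(\partial_x-\partial_z)\{\rho''(z-x)g(x)g(z)\}.$$

Each of the two derivatives is integrable over this quadrant. Indeed, $g$ decays exponentially, and $(z-x)^{\alpha-3}$ is integrable near the corner because $\alpha>1$. Integrating the first derivative in $x$ and the second in $z$ gives

$$K(w)=g(w)\int_w^\infty\rho''(z-w)g(z)\,dz+g(w)\int_{-\infty}^w\rho''(w-x)g(x)\,dx=g(w)V''(w).$$

With the formula for $T_1$ in Step 1, this proves (10).

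**Step 4: conclusion.** The weights $\alpha-1$ and $2-\alpha$ are nonnegative and sum to one. By (10), the arithmetic–geometric mean inequality and (9),

$$\frac{T_1}{T_0}\ge S_1^{\alpha-1}S_2^{2-\alpha}\ge\frac{T_0}{T_2}\cdot\frac{T_3}{T_0}=\frac{T_3}{T_2}.$$

Equality forces equality throughout the first chain in (9). By strict convexity, $r$ is then constant almost everywhere. So $Q$ is affine and $F$ has the type of $G$. ∎

## Appendix D Proof of Theorem 3

**Part (a).** We cut a density into pieces and move the pieces apart. The raw method detects the new edges, while the ranks almost do not.

*Choice of scales.* Let $\eta<1/4$. By (5), choose $x_0<y$ with $\rho(y)/y\le\eta\rho(x_0)/x_0$. Choose $S=2^\ell x_0\in[y,2y)$, so that $\rho(S)/S\le4\rho(y)/y$. Let $x$ maximize $\rho(x)/x$ over $x_0,2x_0,\dots,S$. Then $x<S$, the number $N=S/(2x)$ is an integer, and

$$\rho(2x)\le2\rho(x),\qquad\rho(S)\le8\eta N\rho(x).\tag{11}$$

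*Construction.* Put

$$a_0(u)=S^{-1}\min\{1,4u,4(1-u)\}^{2/3},\qquad u_j=\frac14+\frac j{2N}\quad(0\le j\le N).$$

For $\xi\in\{0,1\}^N$, define a quantile function with derivative $1/a_0$ off the points $u_j$ by the following three requirements.

- It maps $(0,1/4)$ onto $(-3S/4,0)$.
- For $0\le j<N$, it maps $(u_j,u_{j+1})$ onto $(l_j,l_j+x)$, where $l_j=(2j+\xi_j)x$.
- It maps $(3/4,1)$ onto $(S,7S/4)$.

Its jumps are nonnegative. Keep these jumps and the left endpoint, and replace $a_0$ by

$$a_\delta(u)=a_0(u)\min\Big\{1,\ \min_j|u-u_j|/\delta\Big\}^{2/3}.$$

Call the resulting law $F_\delta$. It has bounded support and continuous density $a_\delta\circ F_\delta$, and $\varphi_{F_\delta}=-a_\delta'\in L^2$. Thus $F_\delta\in\mathcal F$.

As $\delta\to0$, the quantile functions converge uniformly. The measure $(a_\delta'-a_0')\,du$ concentrates mass $-1/S$ just to the left of each $u_j$ and mass $1/S$ just to the right.

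*The transformed method.* Since $B\circ G^{-1}$ is continuous, these masses cancel in the limit. Hence

$$e_G(F_\delta)\to q_G(a_0')/\lambda(G)=C_G/S^2,$$

where $C_G<\infty$ depends only on $\rho$ and $G$.

*The raw method.* Here

$$q_{F_\delta}(\varphi_{F_\delta})\to\Big\|v_0+\frac1S\sum_{j=0}^{N-1}\{B(l_j)-B(l_j+x)\}\Big\|^2,$$

where $v_0$ does not depend on $\xi$. If the $\xi_j$ are independent fair bits, each term in braces has total variance

$$\tfrac14\|B(0)-2B(x)+B(2x)\|^2=2\rho(x)-\tfrac12\rho(2x)\ge\rho(x).$$

So for some $\xi$ the limit is at least $N\rho(x)/S^2$. For small $\delta$ the support has diameter below $3S$, and hence $\lambda(F_\delta)\le\rho(3S)\le9\rho(S)$. By (11),

$$\limsup_{\delta\to0}\frac{e_G(F_\delta)}{e(F_\delta)}\le\frac{9C_G\rho(S)}{N\rho(x)}\le72C_G\eta .$$

Since $\eta$ is arbitrary, (a) follows.

**Part (b).** Sufficiency is Theorem 2, because the efficacies for a power kernel are unchanged by multiplying $\rho$ by a constant or changing the location and scale of $G$.

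Conversely, let $(\rho,G)$ be a Chernoff–Savage pair. By (a), condition (5) fails, so $\rho$ grows at least linearly and Lemma 2 applies. For every $c>0$,

$$e_G(G^{(c)})\le I(G^{(c)})=e(G^{(c)}).$$

Equality must hold, so every $G^{(c)}$ has the type of $G$. It remains to prove the following claim.

*Claim. If all the laws $G^{(c)}$ have one type, then $\rho$ is a multiple of $|y|^\alpha$ with $1\le\alpha\le2$.*

Let $g$ be the density of $G^{(1)}$, and let $s_c$ be the scale of $G^{(c)}$ relative to $G^{(1)}$. Put $\rho_c(y)=c\rho(s_cy)$. The equations of Lemma 2 for the parameters $c$ and $1$ show that

$$(\rho_c-\rho)*g\ \text{ is constant}.\tag{12}$$

The map $c\mapsto s_c$ is injective. Otherwise (12) would make $\rho(s\,\cdot)*g$ constant for some $s>0$, whereas this function tends to infinity.

By von Neumann and Schoenberg (1941),

$$\rho(y)=\sigma^2y^2+\int(1-\cos wy)\,\Gamma(dw)$$

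for a symmetric measure $\Gamma$ on $\mathbb R\setminus\{0\}$ with $\int\min(1,w^2)\,\Gamma(dw)<\infty$. Let $(\sigma_c^2,\Gamma_c)$ represent $\rho_c$ in the same way.

The second difference of $\rho$ with step $h$ is the Fourier transform of the finite measure $2\sigma^2h^2\delta_0+2(1-\cos wh)\Gamma(dw)$. Taking second differences in (12) for all $h$ therefore gives $\sigma_c^2=\sigma^2$, and $\Gamma_c=\Gamma$ outside the zero set of the Fourier transform $\hat g$. That set is countable, because exponential decay of $g$ makes $\hat g$ real analytic.

Suppose $\Gamma$ had an atom at $w$. Then $\Gamma_c$ would have one at $s_cw$, so $s_cw$ would be a zero of $\hat g$ or an atom of $\Gamma$. This is impossible for uncountably many values $s_c$. Hence $\Gamma$ has no atoms, and $\rho_c=\rho$ for every $c$.

The numbers $s>0$ for which $\rho(s\,\cdot)$ is proportional to $\rho$ thus form an uncountable closed multiplicative group, which must be $(0,\infty)$. So $\rho(1)\rho(sy)=\rho(s)\rho(y)$ for all $s,y>0$, and continuity gives $\rho(y)=\rho(1)|y|^\alpha$. The linear lower bound and quadratic upper bound on $\rho$ give $1\le\alpha\le2$. This proves the claim and (b).

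**Part (c).** A convex kernel grows at least linearly, so Lemma 2 applies. The assumed inequality gives $e_G(G^{(c)})=I(G^{(c)})$. Thus every $J_c$ lies in the leading eigenspace of $q_G$. We show that this space has dimension one.

For mean-zero $h$ put $\Psi(u)=\int_0^uh$. By (1) and integration by parts,

$$\zeta_h(y):=\Big\langle B(y),\int_0^1h\,B(G^{-1})\Big\rangle=\text{const}-\int\rho'(y-z)\,\Psi\{G(z)\}\,dz .$$

The integral converges because $G$ has a finite fourth moment. If $\Psi\ge0$, convexity of $\rho$ makes $\zeta_h$ nonincreasing. Another integration by parts then gives $q_G(\Psi_1',\Psi_2')\ge0$ for any two nonnegative primitives $\Psi_1,\Psi_2$. Applying this to the positive and negative parts of $\Psi$ yields

$$q_G(|\Psi|')\ge q_G(\Psi').$$

So if $\Psi'\ne0$ is a leading eigenfunction, then so is $|\Psi|'$. It satisfies

$$\lambda(G)\,|\Psi|'=\zeta_{|\Psi|'}\circ G^{-1}+\text{const},$$

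and is therefore nonincreasing. Hence $|\Psi|$ is concave and has no zero in $(0,1)$. An eigenspace of dimension at least two would contain a nonzero element with $\Psi(1/2)=0$, which is a contradiction.

The functions $J_c$ are therefore proportional. So are the derivatives $1/a_{G^{(c)}}$ of the quantile functions, and all $G^{(c)}$ have one type. The claim in (b) completes the proof. ∎

## References

- Baringhaus L and Grübel R (2026), "Efficiency of pattern-based independence test," arXiv:2605.12296.
- Blanchet A, Calvez V, and Carrillo JA (2008), "Convergence of the mass-transport steepest descent scheme for the subcritical Patlak–Keller–Segel model," *SIAM Journal on Numerical Analysis*, 46, 691–721.
- Calvez V and Carrillo JA (2012), "Refined asymptotics for the subcritical Keller–Segel system and related functional inequalities," *Proceedings of the American Mathematical Society*, 140, 3515–3530.
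- Cheng C, Li R, and Ke Y (2026), "Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data," arXiv:2609.23635.
- Chernoff H and Savage IR (1958), "Asymptotic normality and efficiency of certain nonparametric test statistics," *The Annals of Mathematical Statistics*, 29, 972–994.
- Deb N, Bhattacharya BB, and Sen B (2021), "Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport," arXiv:2104.01986.
- Dembo A and Zeitouni O (1998), *Large Deviations Techniques and Applications*, 2nd ed., Springer.
- Fan J and Lv J (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.
- Gastwirth JL and Wolff SS (1968), "An elementary method for obtaining lower bounds on the asymptotic power of rank tests," *The Annals of Mathematical Statistics*, 39, 2128–2130.
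- Genest C, Quessy J-F, and Rémillard B (2007), "Asymptotic local efficiency of Cramér–von Mises tests for multivariate independence," *The Annals of Statistics*, 35, 166–191.
- Gregory GG (1980), "On efficiency and optimality of quadratic tests," *The Annals of Statistics*, 8, 116–131.
- Gretton A, Bousquet O, Smola A, and Schölkopf B (2005), "Measuring statistical dependence with Hilbert–Schmidt norms," in *Algorithmic Learning Theory*, Springer, 63–77.
- Hallin M and Paindaveine D (2008), "Chernoff–Savage and Hodges–Lehmann results for Wilks' test of multivariate independence," arXiv:0805.2305.
- Li R, Zhong W, and Zhu L (2012), "Feature screening via distance correlation learning," *Journal of the American Statistical Association*, 107, 1129–1139.
- Mikulski PW (1963), "On the efficiency of optimal nonparametric procedures in the two sample case," *The Annals of Mathematical Statistics*, 34, 22–32.
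- Nikitin Y (1995), *Asymptotic Efficiency of Nonparametric Tests*, Cambridge University Press.
- Pinelis IF and Sakhanenko AI (1986), "Remarks on inequalities for large deviation probabilities," *Theory of Probability and Its Applications*, 30, 143–148.
- Shi H, Drton M, Hallin M, and Han F (2021), "Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics," arXiv:2111.15567.
- Shi H, Hallin M, Drton M, and Han F (2022), "On universally consistent and fully distribution-free rank tests of vector independence," *The Annals of Statistics*, 50, 1933–1959.
- Székely GJ, Rizzo ML, and Bakirov NK (2007), "Measuring and testing dependence by correlation of distances," *The Annals of Statistics*, 35, 2769–2794.
- von Neumann J and Schoenberg IJ (1941), "Fourier integrals and metric geometry," *Transactions of the American Mathematical Society*, 50, 226–251.
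- Xue J and Liang F (2017), "A robust model-free feature screening method for ultrahigh-dimensional data," *Journal of Computational and Graphical Statistics*, 26, 803–813.
- Zhong W, Zhu L, Li R, and Cui H (2016), "Regularized quantile regression and robust feature screening for single index models," *Statistica Sinica*, 26, 69–95.
- Zhou Y and Zhu L (2018), "Model-free feature screening for ultrahigh dimensional data through a modified Blum–Kiefer–Rosenblatt correlation," *Statistica Sinica*, 28, 1351–1370.
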